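# A short proof that holdout updating is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk score that prompts interventions alters the data from which its successor is learned. Haidar-Wehbe, Emerson, Aslett and Liley proved that refitting on a holdout set asymptotically matches the cost of an oracle. They also proved that naïve refitting, or no refitting, is costlier by a factor of order at least $\delta^{-2}$, where $\delta$ is the time between updates. We give a short proof of both statements by expressing cost through one $L^2$ norm over time, covariates and training data. The first statement then follows from the triangle inequality, and the second from averaging a single identity over time. The same argument improves their bound on the cost of frequent holdout updating from $O(N^{2/3})$ to $O(N^{3/5})$, where $N$ is the arrival rate.

## 1 Introduction

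A risk score is meant to estimate the chance of an adverse event under standard care. That chance drifts, so the score needs refitting. Once the score guides treatment, however, the outcomes on record no longer reflect standard care. One remedy is to deny the score to a small *holdout set* and refit on that set alone.

The main theoretical result of Haidar-Wehbe, Emerson, Aslett and Liley (2025), henceforth HEAL, is that this remedy is asymptotically free while its competitors are not. The result is their Theorem 3, with the accompanying growth rates in their Theorems 1 and 2. We reprove all three under their assumptions and keep their numbering.

Section 2 describes the model, and Section 3 states the assumptions and theorems. Section 4 briefly treats the existence of an optimal holdout size. The proofs of Theorems 1–3 are in Supplements S1–S2.3 and rely on no result from HEAL.

### 1.1 Motivating example

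Imagine identical patients whose risk $f$ under standard care does not drift. Suppose that a score with bias $\beta=f-\rho$ lowers their risk by $k_1-k_2\beta^2$. A new score fitted exactly to the resulting outcomes is biased by precisely this amount, so successive biases satisfy

$$k_1=\beta_{j+1}+k_2\beta_j^2 .$$

This recursion need not converge, but its dynamics are irrelevant. Averaging over many updates gives $k_1\le r+k_2r^2$, up to an end effect, where $r$ is the root-mean-square bias. Hence $r$ cannot be small. Lemma 3 below is this calculation with drift and sampling error included.

### 1.2 Review of related work

Perdomo et al. (2020) studied repeated retraining of predictors that influence their own data. Liley et al. (2021) described the resulting bias in risk scores and suggested holdout sets. The only earlier proof of the present theorems that we know is in HEAL's supplement.

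Three ingredients of our proof come from HEAL: the cost identity (7), the insight that an accurate score spoils its naïvely fitted successor, and the comparison with the true risk frozen at each update. Their argument expands squared errors and bounds the cross terms. For naïve updating it takes epochs in pairs, separates cases by the sign of the intervention effect, tracks an auxiliary error parameter through both epochs, and minimises over that parameter. We replace the expansions by the triangle inequality, and the analysis of paired epochs by one integration.

Our tools are familiar. Separating sampling error from drift error is standard in learning under drift (Mohri and Muñoz Medina, 2012), and Mazzetto (2024) does so with the same use of the triangle inequality. Passing from a one-step inequality to a bound on cumulative error is common in dynamic regret analysis. Lee and Zrnic (2026) obtain upper bounds for repeated retraining in this way, whereas we need a lower bound.

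## 2 Problem description

### 2.1 General setup

Fix a horizon $T>0$. At time $t$, covariates have law $\mu_t$ on $\mathscr X$. These laws have a common support, by which we mean that they have the same null sets. A *score* is a function $\rho:\mathscr X\to[0,1]$. The probability of an adverse event is $f_t(x)$ without a score and $g_t(x,\rho)$ when $\rho$ is in use. All functions are jointly measurable, and we write

$$\mu_t(\phi)=\int\phi\,d\mu_t,\qquad \xi_t(\phi,\psi)=\big\{\mu_t\big((\phi-\psi)^2\big)\big\}^{1/2}.$$

Let $0<s\le\delta\le1$. The *epochs* are the intervals $(e,e+\delta]$ for $e=0,\delta,2\delta,\dots$, cut off at $T$. An updated score for $(e,e+\delta]$ is trained on the *window* $(e-s,e]$. For $e=0$ the window is the instant $0$, at which a training set of the required size is available under $f_0$.

A strategy chooses the score $\rho_t$ using information from before time $t$. We compare five strategies.

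- **Holdout $(h)$:** In each window, $n_\star$ randomly selected arrivals receive no score, and the next score is fitted to them. If the window has fewer than $n_\star$ arrivals, the next epoch has no score.
- **No-update $(0)$:** The initial score, fitted to $n$ samples, is kept throughout.
- **Naïve update $(n)$:** Each new score is fitted to $n$ samples from the window, with outcomes generated under the outgoing score.
- **Alternative $(a)$:** Any strategy for which $T^{-1}\int_0^T\mathbb E\,\xi_t^2(\rho_t,f_t)\,dt$ tends, as the population grows, to a limit $b>0$ that does not depend on $\delta$.
- **Oracle $(o)$:** Each new score is fitted to $n$ samples from the window with outcomes generated under $f_t$, and nobody is denied a score.

HEAL's proofs take $n$ equal to the arrival rate $N$. We need at most that $n\to\infty$. If $n$ is random, for instance the number of arrivals in the window, replace $K/n$ below by $\mathbb E\min(1,K/n)$.

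## 3 Optimality of holdout updating

We use HEAL's assumptions, with names given to the implied constants.

**A1 (Drift occurs).** $\int_0^T\xi_t^2(f_t,f_0)\,dt>0$.

**A2 (Gradual covariate drift).** $|\mu_t(\phi)-\mu_u(\phi)|\le\alpha_2|t-u|$ whenever $|\phi|\le1$.

**A3 (Gradual risk drift).** $|f_t(x)-f_u(x)|\le\alpha_1|t-u|$ for all $x$.

**A4 (Learning rate).** Let $\rho$ be fitted to $m$ samples with times uniform on a window and outcome probabilities $h_t$. Here $h_t$ is $f_t$, or $g_t(\cdot,\rho')$ for the outgoing score $\rho'$. If $H$ is the mean of $h_t$ over the window, then $\mathbb E\,\xi_u^2(\rho,H)\le K/m$ for every $u$, where $K$ is a fixed constant.

**A5 (Costs).** An arrival at time $t$ who receives the score $\rho$ costs $c_t(\rho)=\mu_t\{g_t(\cdot,\rho)-g_t(\cdot,f_t)\}$. An arrival with no score costs $k_1=\mu_t\{f_t-g_t(\cdot,f_t)\}$, a positive constant.

**A6 (Cost reflects accuracy).** $c_t(\rho)=k_2\,\xi_t^2(\rho,f_t)$ for a constant $k_2>0$.

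**A7 (Arrivals).** Arrival times form a Poisson process of rate $N$.

Let $C_{(\mathrm{strat})}$ be the total cost of a strategy over $[0,T]$. The first theorem bounds the cost of holding out. It uses A5 only as the definition of cost.

**Theorem 1.** *Assume A3–A7. Whenever $Ns\ge2n_\star$,*

$$\mathbb E\,C_{(h)}\le 2k_2NT\min(1,\alpha_1\delta)^2+O\!\left(\frac{n_\star}{\delta}+\frac{N}{n_\star}+Ns^2\right),\tag{1}$$

*where the implied constant depends only on $T,K,k_2,\alpha_1$. In particular, let $n_\star=\Theta(N^a)$ and $s=\Theta(N^{a+\epsilon-1})$, with $0<a<1$ and $0<\epsilon<1-a$. Then, even if $\delta$ varies with $N$,*

$$\mathbb E\,C_{(h)}\le\delta NTk_2(2\alpha_1+\alpha_1^2)+\delta^{-1}O(N^a)+O(N^{a+\epsilon})+O(N^{1-a}).\tag{2}$$

Inequality (2) is HEAL's upper bound, and optimising it gives $O(N^{2/3})$. Taking $\delta=N^{-1/5}$, $n_\star=\lceil N^{2/5}\rceil$ and $s=N^{-2/5}$ in (1) gives $O(N^{3/5})$.

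The competing strategies incur linear cost, and shortening the epochs does not remove it.

**Theorem 2.** *Assume A1–A7, and let $(\mathrm{strat})$ be $(0)$, $(n)$ or $(a)$. For each fixed $\delta$ and any choice of $s$,*

$$\mathbb E\,C_{(\mathrm{strat})}=\Omega(N).$$

*If $n\to\infty$, there are moreover constants $c,\delta_0>0$ such that $\liminf_{N\to\infty}\mathbb E\,C_{(\mathrm{strat})}/N\ge c$ for every fixed $\delta\le\delta_0$.*

The main theorem compares each strategy with the oracle.

**Theorem 3.** *Assume A1–A7 and fix $\delta$. As $N\to\infty$, let $n,n_\star\to\infty$ and $s\to0$, with $Ns\ge2n_\star$ eventually. Then*

$$\lim_{N\to\infty}\frac{\mathbb E\,C_{(h)}}{\mathbb E\,C_{(o)}}=1 .$$

*If $\delta\le\delta_0$ and $(\mathrm{strat})$ is $(0)$, $(n)$ or $(a)$, then*

$$\liminf_{N\to\infty}\frac{\mathbb E\,C_{(\mathrm{strat})}}{\mathbb E\,C_{(o)}}\ge\frac{c}{k_2T\alpha_1^2\,\delta^{2}} .$$

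*This bound is $\Omega(\delta^{-2})$, and so exceeds $1$ for all sufficiently small $\delta$.*

The hypotheses include HEAL's choice $n_\star=\Theta(N^{1/2})$, $s=\Theta(N^{\epsilon-1/2})$ with $0<\epsilon<1/2$. They also include the variant with $n_\star=\Theta(N^{2/3})$ in HEAL's supplement.

HEAL write $\lim$ in the second comparison and prove a lower bound. Our proof shows that the limit exists for $(0)$ and $(a)$. For $(n)$ it need not exist (Supplement S3), so their statement must be read with $\liminf$.

### 3.1 Robustness

HEAL also consider a weaker form of A6, in which cost lies between two powers of the error. Supplement S2.4 obtains these extensions by adding Jensen's inequality to our argument.

The common support is used only in Lemma 2. Without some such condition, $f$ could drift on a set only while that set had no mass, and A1 would not force the oracle's cost to be of order $N$. For Theorem 3 one may instead assume a common topological support and continuity of each $f_t$.

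## 4 Existence of an optimal holdout size

HEAL's separate Theorem 4 concerns the one-epoch cost $\ell(m)=k_1m+\kappa(m)(N-m)$ of holding out $m$ of $N$ samples. The cost per scored sample, $\kappa$, is decreasing and convex. The theorem says that on $\{1,\dots,N-1\}$ the function $\ell$ is nonincreasing up to some $N_\star$ and nondecreasing afterwards.

The discrete form of their derivative calculation proves this without a smooth extension of $\kappa$. We have

$$\ell(m+1)-\ell(m)=\{k_1-\kappa(m)\}-(N-m-1)\{\kappa(m)-\kappa(m+1)\}.$$

The first term is nondecreasing in $m$. The subtracted term is a product of two nonnegative, nonincreasing factors. Hence $\ell$ is convex, and any minimiser over $\{1,\dots,N-1\}$ serves as $N_\star$.

## 5 Concluding remarks

The oracle comparison rests on two facts about root-mean-square error. Holdout and oracle scores converge to the same function, which lies within $\alpha_1\delta$ of the true risk. The error $r$ of naïve updating satisfies $r+k_2r^2\ge k_1-O(\delta)-o(1)$, and so stays away from zero. Cost is proportional to squared error, which accounts for the factor $\delta^{-2}$.

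---

# Supplementary materials

## S1 General notation

For a possibly random family of functions $\phi=(\phi_t)_{t\le T}$, define the $L^2$ norm

$$\|\phi\|=\left\{\frac1T\int_0^T\mathbb E\,\mu_t(\phi_t^2)\,dt\right\}^{1/2}.$$

The *error* of a strategy is $r=\|\rho-f\|\le1$. Arrivals are Poisson and $\rho_t$ depends only on the past. Hence, by A6, a strategy that scores every arrival has

$$\mathbb E\,C=N\int_0^T\mathbb E\,c_t(\rho_t)\,dt=k_2NT\,r^2.\tag{3}$$

The *frozen risk* is $\bar f_t=f_e$ for $t\in(e,e+\delta]$. Its error does not depend on $N$ for fixed $\delta$, and by A3 it satisfies

$$d:=\|\bar f-f\|\le\min(1,\alpha_1\delta).\tag{4}$$

Let $F_t$ be the mean of $f$ over the training window for the epoch containing $t$. In an epoch where the holdout strategy has no score, we set $\rho_t=F_t$ for bookkeeping. The true cost of such epochs is charged in (6).

## S2 Proofs of Theorems 1, 2 and 3

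### S2.1 Theorem 1

**Lemma 1.** *For the holdout strategy with $m=n_\star$, and for the oracle with $m=n$,*

$$|r-d|\le\|\rho-\bar f\|\le\sqrt{K/m}+\alpha_1s.\tag{5}$$

*Proof.* A4 gives $\|\rho-F\|\le\sqrt{K/m}$, and A3 gives $\|F-\bar f\|\le\alpha_1s$. Both inequalities in (5) now follow from the triangle inequality. ∎

*Proof of Theorem 1.* Since $Ns\ge2n_\star$, Chebyshev's inequality shows that a window has fewer than $n_\star$ arrivals with probability at most $4/(Ns)\le2/n_\star$. This event is independent of later arrivals. So on average at most $2NT/n_\star$ arrivals fall in epochs with no score. At most $n_\star\lceil T/\delta\rceil$ others are held out.

Each of these arrivals costs $k_1$ in place of $k_2\xi_t^2(\rho_t,f_t)$, a change of at most $1+k_2$. Comparing with (3),

$$\big|\mathbb E\,C_{(h)}-k_2NT\,r_{(h)}^2\big|\le(1+k_2)\left(n_\star\Big\lceil\frac T\delta\Big\rceil+\frac{2NT}{n_\star}\right).\tag{6}$$

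By (5), $r_{(h)}^2\le2d^2+4K/n_\star+4\alpha_1^2s^2$. Together with (4) and (6), this proves (1).

For the parameters in (2), the condition $Ns\ge2n_\star$ holds eventually. The inequalities $\min(1,\alpha_1\delta)^2\le\alpha_1\delta$ and $s^2\le s$ then turn (1) into (2). ∎

### S2.2 Theorem 2

**Lemma 2.** *For each $\delta$ there is a $d_0>0$ such that $\|\rho-f\|\ge d_0$ for every family of scores that is constant on each epoch. In particular, $d>0$.*

*Proof.* It suffices to treat nonrandom $\rho$, since we can then take expectations. The functions of $(t,x)$ that depend on $t$ only through its epoch form a closed subspace of $L^2(\mu_t(dx)\,dt)$. We need only show that $f$ lies outside it.

Suppose it does not. Then on each epoch there is a function $\phi$ such that $f_t=\phi$ almost everywhere, for almost every $t$. By A3 and the common null sets, this extends to every $t$ in the closed epoch. Consecutive closed epochs share an endpoint, so $f_t=f_0$ almost everywhere for all $t\le T$. This contradicts A1. ∎

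Under the topological variant in Section 3.1, the same argument with $\phi=f_e$ gives $d>0$, because continuous functions that agree almost everywhere agree on the support.

**Lemma 3.** *Put $\alpha=\alpha_1+\alpha_2$. If $\delta<T$, the error $r$ of naïve updating satisfies*

$$(1-\delta/T)\,k_1\le r+k_2r^2+2(1+k_2)\alpha\delta+\sqrt{K/n}.$$

*Proof.* By A5 and A6, at every time $u$,

$$k_1=\mu_u\{f_u-g_u(\cdot,\rho_u)\}+k_2\,\xi_u^2(\rho_u,f_u).\tag{7}$$

For any fixed $\phi:\mathscr X\to[0,1]$, A2 and A3 show that $v\mapsto\mu_v(f_v-\phi)$ is $\alpha$-Lipschitz and $v\mapsto\xi_v^2(\phi,f_v)$ is $2\alpha$-Lipschitz.

Fix $t\in(0,T-\delta]$ and put $t'=t+\delta$. Let $u$ lie in the window at the end of the epoch containing $t$. Then $\rho_u=\rho_t$, $|u-t|\le\delta$ and $|u-t'|\le2\delta$. Move the first term of (7) to time $t'$, holding $\phi=g_u(\cdot,\rho_t)$ fixed. Move the second to time $t$, holding $\phi=\rho_t$ fixed. This gives

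$$k_1\le\mu_{t'}\{f_{t'}-g_u(\cdot,\rho_t)\}+k_2\,\xi_t^2(\rho_t,f_t)+2(1+k_2)\alpha\delta .$$

Averaging over $u$ replaces $g_u(\cdot,\rho_t)$ by its window mean $G$, which is the function that $\rho_{t'}$ estimates. Since

$$\mu_{t'}(f_{t'}-G)\le\xi_{t'}(\rho_{t'},f_{t'})+\xi_{t'}(\rho_{t'},G),$$

taking expectations and using A4 gives

$$k_1\le\mathbb E\,\xi_{t+\delta}(\rho_{t+\delta},f_{t+\delta})+k_2\,\mathbb E\,\xi_t^2(\rho_t,f_t)+2(1+k_2)\alpha\delta+\sqrt{K/n}.$$

Integrate over $t\in(0,T-\delta]$ and divide by $T$. The first term on the right contributes at most $r$, by the Cauchy–Schwarz inequality. The second contributes at most $k_2r^2$. ∎

*Proof of Theorem 2.* By (3), it suffices to bound the errors from below. Lemma 2 gives $r_{(0)},r_{(n)}\ge d_0$, and $r_{(a)}^2\to b$ by definition. This proves the first claim.

Now let $n\to\infty$. By A4 and the triangle inequality, $r_{(0)}\to\|f_0-f\|$. This limit is positive by A1 and does not depend on $\delta$. Since $r_{(n)}^2\le r_{(n)}$, Lemma 3 gives

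$$\liminf_{N\to\infty}r_{(n)}\ge\frac{(1-\delta/T)\,k_1}{1+k_2}-2\alpha\delta .$$

Choose $\delta_0<T$ so that the right side is at least $k_1/(2+2k_2)$ for all $\delta\le\delta_0$. The second claim then holds with

$$c=k_2T\min\left\{b,\ \|f_0-f\|^2,\ \frac{k_1^2}{4(1+k_2)^2}\right\}.\qquad∎$$

### S2.3 Theorem 3

*Proof.* By Lemma 1, both $r_{(h)}$ and $r_{(o)}$ tend to $d$. The right side of (6) is $o(N)$, because $n_\star\to\infty$ and $n_\star/N\le s/2\to0$. Hence (3) and (6) give

$$\lim_{N\to\infty}\frac{\mathbb E\,C_{(h)}}N=\lim_{N\to\infty}\frac{\mathbb E\,C_{(o)}}N=k_2Td^2 .$$

This common limit is positive by Lemma 2, which proves the first comparison. It is at most $k_2T\alpha_1^2\delta^2$ by (4), so Theorem 2 gives the second. ∎

### S2.4 Weakening Assumption A6

Suppose only that, for constants $k_-,k_+>0$ and $0<q\le1\le p$,

$$k_-\,\xi_t^{2p}(\rho,f_t)\le c_t(\rho)\le k_+\,\xi_t^{2q}(\rho,f_t).$$

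Put $\bar c=T^{-1}\int_0^T\mathbb E\,c_t(\rho_t)\,dt$. Then (3) and (6) hold with $\bar c$ in place of $k_2r^2$ and $1+k_+$ in place of $1+k_2$. Jensen's inequality gives $k_-r^{2p}\le\bar c\le k_+r^{2q}$.

*Theorem 1.* By Lemma 1 and the subadditivity of $x\mapsto x^q$,

$$\mathbb E\,C_{(h)}\le k_+NT(2\alpha_1\delta)^q+O\big(n_\star/\delta+Nn_\star^{-q}+Ns^{2q}\big).$$

*Theorem 2.* Identity (7) becomes an upper bound on $k_1$ whose last term is $k_+\xi_u^{2q}(\rho_u,f_u)$. The proof of Lemma 3, with subadditivity and Jensen's inequality, gives

$$(1-\delta/T)\,k_1\le r+k_+r^{2q}+2\alpha\delta+k_+(2\alpha\delta)^q+\sqrt{K/n}.$$

So $\liminf r_{(n)}$ is again bounded away from zero, uniformly in small $\delta$. The other lower bounds on errors did not use A6.

*Theorem 3.* Assume in addition, as HEAL do, that $c_t(\rho)$ is a continuous function of $\xi_t^2(\rho,f_t)$. For both $(h)$ and $(o)$, Lemma 1 shows that $\xi_t(\rho_t,f_t)\to\xi_t(\bar f_t,f_t)$ in mean square over time and data. By bounded convergence, their values of $\bar c$ have a common limit, which lies in $[k_-d^{2p},\,k_+d^{2q}]$. Theorem 3 follows with $\Omega(\delta^{-2q})$ in place of $\Omega(\delta^{-2})$.

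## S3 The naïve cost ratio need not converge

This example explains the $\liminf$ in Theorem 3 and plays no part in the proofs. Take $T=1$, $\delta\le1/4$ and $n=N\in\mathbb N$. Let $\mu_t$ be uniform on $\{-1,1\}$, and set

$$f_t=\tfrac12+\tfrac t{10},\qquad g_t(x,\rho)=f_t-\tfrac1{10}+\tfrac1{10}\xi_t^2(\rho,f_t)+\tfrac3{10}\,x\,\mathbf 1\{\rho(1)\notin\mathbb Q\}.$$

Fit scores by the sample mean at each $x$, using $0$ if there are no samples there. When $n$ is odd, shift the fitted values within $[0,1]$ by an irrational amount of size at most $1/n$. Assumptions A1–A7 hold with $k_1=k_2=1/10$.

For even $N$ every score is rational, so $|g_t-f_t|\le1/10$. Along these $N$ we have $\limsup r_{(n)}\le(1+2\delta)/10\le0.15$.

For odd $N$ every window mean $G$ satisfies $G(1)-G(-1)=0.6$, so $\xi_t(G,f_t)\ge0.3$. Along these $N$ we have $\liminf r_{(n)}\ge0.3\sqrt{1-\delta}>0.25$.

Since $r_{(o)}\to d>0$, the ratio $\mathbb E\,C_{(n)}/\mathbb E\,C_{(o)}$ has no limit.

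## References

Haidar-Wehbe, S., Emerson, S. R., Aslett, L. J. M. and Liley, J. (2025). Holdout sets for safe predictive model updating. *Annals of Applied Statistics*, 1190–1213. doi:10.1214/24-AOAS1982. arXiv:2202.06374.

Lee, J. and Zrnic, T. (2026). Partially performative prediction. arXiv:2606.07890.

Liley, J., Emerson, S. R., Mateen, B. A., Vallejos, C. A., Aslett, L. J. M. and Vollmer, S. J. (2021). Model updating after interventions paradoxically introduces bias. *AISTATS*. arXiv:2010.11530.

Mazzetto, A. (2024). An improved algorithm for learning drifting discrete distributions. *AISTATS*. arXiv:2403.05446.

Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. *Algorithmic Learning Theory*. arXiv:1205.4343.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *ICML*.
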